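\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\newcommand{\Ws}{W_*}
\newcommand{\Vs}{V_*}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\title{The Exact Number of Environments\\ for Linear Invariant Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

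How many training distributions does it take to tell a stable correlation from a spurious one? For linear Invariant Risk Minimization (IRM), the standard answer is the generalization theorem in Arjovsky's thesis \cite[Theorem 3.8]{thesis}, which first appeared in \cite{irm}. That theorem concerns least-squares prediction of a scalar label from $d$ inputs, in which $c$ causal and $q=d-c$ spurious variables are scrambled together. If a representation of rank $r$ has the same optimal classifier in more than
\[
d-r+\frac dr
\]
environments in general position, then the resulting predictor is the causal one. General position holds for almost all second moments \cite[Theorem A.2]{thesis}.

We replace this sufficient number with the exact one, and extend the theorem to vector labels and to the cross-entropy loss. For a predictor with $k$ outputs, meaning $k$ regression targets or $k+1$ classes, the following numbers of generic environments are necessary and sufficient.

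\begin{center}
\begin{tabular}{lcc}
\toprule
Goal & $k$ outputs & $k=1$\\
\midrule
Every invariant representation of rank $r$ is causal & $\lfloor (d-r)/k\rfloor+2$ & $d-r+2$\\
IRM returns the causal predictor & $\lceil d/k\rceil+1$ & $d+1$\\
The invariant representation of largest rank is causal & $\lfloor q/k\rfloor+2$ & $q+2$\\
\bottomrule
\end{tabular}
\end{center}

The precise statements, including mild conditions on the causal coefficients, are in Section~\ref{sec:main}. For regression with $k\ge2$, the first line requires $r\ge c$, and we show that it can fail otherwise.

With a scalar label, the guarantee for IRM improves from $2d+1$ environments to the optimal $d+1$. With several outputs, the number falls by a further factor of about $k$. In particular, \emph{two environments identify the causal predictor once there are more outputs than spurious variables}, even though the distribution of the causal variables and the noise level may both change. In regression, the last line of the table cannot be improved by any learning algorithm.

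\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:main} describes the models and states the results.
\item Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:forward} discusses their limits.
\item Appendix~\ref{app:lemmas} collects five lemmas, and Appendix~\ref{app:proofs} contains all proofs.
\end{itemize}

\subsection{Definitions and Terminology}
\begin{itemize}
\item There are $m=n+1$ training environments, $\Etr=\{0,\dots,n\}$. Environment $e$ is a distribution $\PP^e$ of $(X^e,Y^e)$ with finite second moments, such that $\Sigma^e=\EE[X^e{X^e}^\top]$ is positive definite.
\item A \emph{predictor} is a matrix $W\in\RR^{d\times k}$, acting by $x\mapsto W^\top x$. Its population risk is $R^e(W)$, and $G^e(W)=\nabla R^e(W)$.
\item We write $\im W$ for the column space of $W$, $\Pi_V$ for the orthogonal projection on $V$, and $\delta_1,\dots,\delta_k$ for the standard basis of $\RR^k$. Matrices carry the Frobenius norm and inner product.
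\item A representation $\Phi\in\RR^{p\times d}$ and a classifier $w\in\RR^{p\times k}$ matter only through $V=\im\Phi^\top$ and $W=\Phi^\top w$. Accordingly, a \emph{pair of rank $r$} is a couple $(V,W)$ with $\dim V=r$ and $\im W\subseteq V\subseteq\RR^d$.
\item A pair is \emph{invariant} if its classifier is optimal in every training environment. Our risks are convex, so this means
\begin{equation}\label{eq:inv}
\Pi_V\,G^e(W)=0\qquad\text{for all }e\in\Etr.
\end{equation}
\item \emph{IRM} minimizes $\sum_e R^e(W)$ over the predictors of invariant pairs of all ranks.
\end{itemize}

\section{Generalizing with Invariance: Exact Thresholds}\label{sec:main}

\subsection{Two models}

As in \cite{thesis}, a latent variable $H^e\in\RR^c$ can be recovered from $X^e$ by a fixed, unknown, surjective linear map. Completing this map to an invertible one gives coordinates in which
\[
X^e=(H^e,Z^e)\in\RR^c\times\RR^q,\qquad c,q\ge1.
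\]
Risks, ranks and invariance are unaffected by a linear change of coordinates. We therefore use these coordinates in the analysis, although the learner does not know them. Fix $\Gamma\in\RR^{c\times k}$ and put
\[
\Vs=\RR^c\times\{0\},\qquad \Ws=\begin{pmatrix}\Gamma\\0\end{pmatrix}.
\]

\paragraph{Regression.} The loss is $\frac12\|W^\top x-y\|^2$, and $\Eall$ consists of the environments with
\[
Y^e=\Gamma^\top H^e+\epsilon^e\in\RR^k,\qquad \EE[H^e{\epsilon^e}^\top]=0.
\]
Let $C^e=\EE[X^e{Y^e}^\top]$ and $\beta^e=\EE[Z^e{\epsilon^e}^\top]$. Then
\begin{equation}\label{eq:grad}
G^e(W)=\Sigma^eW-C^e=\Sigma^e(W-\Ws)-B^e,\qquad B^e=\begin{pmatrix}0\\ \beta^e\end{pmatrix}.
\end{equation}
The parameter $\theta=(\Sigma^e,\beta^e)_{e\in\Etr}$ ranges over all positive definite $\Sigma^e$ and all $\beta^e\in\RR^{q\times k}$. Taking the noise covariance large enough realizes any $\theta$ by centered Gaussians, for which $\epsilon^e$ is independent of $H^e$. Our lower bounds thus remain valid under the independence assumption of \cite{thesis}.

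\paragraph{Classification.} We encode $k+1$ classes as $Y\in\{0,\delta_1,\dots,\delta_k\}$. Let $\psi(u)=\log(1+\sum_{i}\exp u_i)$, and let $\mu=\nabla\psi$ be the softmax. The loss is the cross-entropy $\psi(W^\top x)-y^\top W^\top x$. A finite measure $Q$ with finite second moments is \emph{admissible} if
\[
\EE_Q[Y\mid H]=\mu(\Gamma^\top H).
\]
The variable $Z$ may depend on $(H,Y)$ in any way. Here $\Eall$ consists of the admissible environments. The gradient
\[
G_Q(W)=\int x\,\big(\mu(W^\top x)-y\big)^\top\,dQ
\]
is linear in $Q$. In this model we always assume that \emph{the columns of $\Gamma$ are linearly independent over $\QQ$}. This is true if $\rank\Gamma=k$. It is also true for almost every $\Gamma$, whatever $c$ and $k$ are.

\medskip
In both models $R^e$ is strictly convex, and the columns of $G^e(\Ws)$ lie in $\Vs^\perp$. Hence
\begin{equation}\label{eq:opt}
\Ws\text{ is the unique minimizer of }R^e\text{ over }\{W:\im W\subseteq\Vs\},\quad\text{for all }e\in\Eall.
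\end{equation}
We call a pair \emph{causal} if $W=\Ws$ and $V\subseteq\Vs$. By \eqref{eq:opt}, a causal pair is invariant across all of $\Eall$.

\begin{defi}\label{def:generic}
In regression, a property of the training environments holds \emph{generically} if it holds for Lebesgue almost every $\theta$.

In classification, it holds \emph{generically} if there are admissible distributions $Q_1,\dots,Q_N$ such that, for every choice of $\PP^0,\dots,\PP^n\in\Eall$ and almost every $\alpha\in(0,\infty)^{m\times N}$, it holds for the environments proportional to $\PP^e+\sum_i\alpha^e_iQ_i$.

A property has \emph{threshold} $m_*$ if it holds generically for every $m\ge m_*$, and fails on a nonempty open set for every $1\le m<m_*$. Open sets refer to $\theta$ in regression, and to the distance $\int(1+\|x\|^2)\,d|\PP-\PP'|$ on $\Eall$ in classification.
\end{defi}

In both models, a generic property holds almost surely after an arbitrarily small random perturbation of any training environments. Failure on an open set rules this out.

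\subsection{Generalization theory for a given rank}

\begin{theo}\label{theo:rank}
Let $1\le r\le d$. Consider classification, or regression with $k=1$, or regression with $r\ge c$. The property ``every invariant pair of rank $r$ is causal'' has threshold
\[
\Big\lfloor\frac{d-r}{k}\Big\rfloor+2 .
\]
Below the threshold, there is an open set of training environments with an invariant pair of rank $r$ whose predictor differs from $\Ws$.
\end{theo}
\begin{proof}See Appendix~\ref{pf:rank}.\end{proof}

From the threshold on, a pair of rank $r$ is therefore invariant across $\Etr$ if and only if it is invariant across $\Eall$. This is the conclusion of \cite[Theorem 3.8]{thesis}. For scalar regression, the number required there is $d-r+\lfloor d/r\rfloor+1$. Theorem~\ref{theo:rank} shows that this number is optimal for $r>d/2$, and lowers it for every $r\le d/2$.

The formula has a simple reading. One environment determines the classifier. Each of the other $n$ imposes $rk$ equations on $V$, which has $r(d-r)$ degrees of freedom. The system is overdetermined when $nk>d-r$. The argument in \cite{thesis} loses because it does not use the constraint $\im W\subseteq V$.

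This reading is not a proof. The equations always have a solution when a causal pair of rank $r$ exists, and they degenerate at pairs that are only partly causal. With several outputs, such pairs can really survive.

\begin{example}\label{ex:partial}
Consider regression with $\rank\Gamma=c\ge2$, $k\ge d$ and two environments. Let $A^e=\EE[H^e{H^e}^\top]$. There is always a nonzero $a\in\RR^c$ with $A^1a=\kappa A^0a$ for some $\kappa>0$. The optimal classifier on the feature $a^\top H$ is $a^\top A^e\Gamma/(a^\top A^ea)$, which is the same in both environments. Its predictor has rank one, so it is not $\Ws$, although $nk>d-1$.
\end{example}

Most of the proof consists in excluding partly causal solutions. For the squared loss we sort them by their position relative to $(\Vs,\Ws)$ and combine two dimension counts. For the cross-entropy we prove a rigidity property of the softmax that removes the degeneracy.

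IRM does not fix the rank, so it has to cope with all ranks at once. Its threshold can nevertheless be found for every $k$, including the setting of Example~\ref{ex:partial}.

\begin{theo}\label{theo:irm}
Consider classification, or regression with $\rank\Gamma=\min(c,k)$. The property ``$\Ws$ is the unique solution of IRM'' has threshold $\lceil d/k\rceil+1$.
\end{theo}
\begin{proof}See Appendix~\ref{pf:irm}.\end{proof}

\subsection{Generalizing with the fewest environments}

The threshold of IRM depends on the full dimension $d$, even if there is only one spurious variable. Theorem~\ref{theo:rank} suggests a better selection rule: among invariant pairs, prefer large rank to small risk. This rule does not need to know $c$.

To compare it with arbitrary learners, let $\mathcal I$ be the set of tuples $(V,W,M^0,\dots,M^n)$ in which each $M^e$ is a positive definite second moment matrix for $(X^e,Y^e)$, and $(V,W)$ is an invariant pair of rank $c$ for the squared loss. The constraints have full rank in the blocks $C^e$, so $\mathcal I$ is a smooth manifold. For centered Gaussian data, \eqref{eq:inv} says that $Y^e-W^\top X^e$ is independent of $\Pi_VX^e$. Thus $\mathcal I$ parametrizes the centered Gaussian instances of the regression model with unknown scrambling, and $W$ is the causal predictor of the instance. A learner with unlimited data observes exactly $(M^e)_e$.

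\begin{theo}\label{theo:optimal}
\ 
\begin{enumerate}
\item In both models, the property ``$(\Vs,\Ws)$ is the unique invariant pair of largest rank'' has threshold $\lfloor q/k\rfloor+2$.
\item If $m<\lfloor q/k\rfloor+2$, no function of $(M^e)_e$ equals $W$ almost everywhere on $\mathcal I$.
\item If $(m-1)k<q$, then for almost every $\theta$, each centered Gaussian regression instance with parameter $\theta$ has the same training distributions as another instance with $c$ causal variables and a different causal predictor.
\end{enumerate}
\end{theo}
\begin{proof}See Appendix~\ref{pf:optimal}.\end{proof}

For example, take $d=1000$, $q=5$ and scalar regression. The guarantee for IRM in \cite{thesis} requires $2001$ environments. The exact number is $1001$, and maximizing the rank needs $7$. With $k=10$ outputs, the last two numbers become $101$ and $2$.

No additional environments are needed to make the recovery stable. Write $\pen(V,W)=\sum_e\|\Pi_V(\Sigma^eW-C^e)\|$.

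\begin{prop}\label{prop:stable}
In regression, let $m\ge\lfloor q/k\rfloor+2$. For almost every $\theta$ there is $L<\infty$ such that all pairs of rank $c$ satisfy
\[
\|W-\Ws\|+\|\Pi_V-\Pi_{\Vs}\|\le L\pen(V,W).
\]
If all $\Sigma^e$ and $C^e$ are perturbed by at most $\eta\le1/(2Lm)$, then any minimizer of the perturbed penalty over pairs of rank $c$ has $\|W-\Ws\|\le4Lm(1+\|\Ws\|)\,\eta$.
\end{prop}
\begin{proof}See Appendix~\ref{pf:stable}.\end{proof}

The perturbation may come from sampling or from misspecification of the model.

\subsection{About the dummy classifier}

The practical objective IRMv1 of \cite{irm,thesis} multiplies all outputs by one scalar and penalizes the derivative of the risk in that scalar. Its penalty vanishes when
\begin{equation}\label{eq:scalar}
\tr\big(W^\top G^e(W)\big)=0\qquad\text{for all }e\in\Etr.
\end{equation}
Under this constraint, additional outputs make the problem harder.

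\begin{prop}\label{prop:scalar}
In regression, let $\rank\Gamma=k$ and $m<dk-k(k-1)/2$. For almost every $\theta$, the predictor $\Ws$ is not even a local minimizer of $\sum_eR^e$ subject to \eqref{eq:scalar}.
\end{prop}
\begin{proof}See Appendix~\ref{pf:scalar}.\end{proof}

The remedy is a $k\times k$ dummy classifier $w$, fixed at the identity. The gradient of $w\mapsto R^e(Ww)$ there is $W^\top G^e(W)$. It vanishes for all $e$ exactly when $(\im W,W)$ is invariant, so Theorem~\ref{theo:irm} applies. This change takes the requirement from at least $dk/2$ environments down to $\lceil d/k\rceil+1$.

\section{Related Work}\label{sec:related}

The regression model and the use of transversality to study it come from Arjovsky, Bottou, Gulrajani and Lopez-Paz \cite{irm,thesis}. So does the observation that higher rank calls for fewer environments. Ahuja et al.\ \cite{ahuja1,ahuja2} build on the same general position assumption to study sample complexity and information bottlenecks. Kamath et al.\ \cite{kamath} show that linear classifiers can enforce a weaker invariance than arbitrary ones. Proposition~\ref{prop:scalar} concerns a different gap, between two linear constraints.

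Sharp counts were known in more rigid models. Rosenfeld, Ravikumar and Risteski \cite{risks} show that linear IRM needs $q+1$ environments for binary labels, when the latent features are isotropic Gaussians given the label and the invariant ones have a fixed distribution. Chen et al.\ \cite{chen} prove a lower bound for IRM with general spurious covariances by intersecting ellipsoids. They also give an algorithm with logarithmically many environments, which matches feature distributions on subspaces of maximal dimension. Our rank rule applies the same selection principle to the IRM constraint.

The closest work on several outputs is that of Wang et al.\ \cite{isr}, to whom the idea that classes can stand in for environments is due. Their ISR-Multiclass algorithm uses $\lceil q/K\rceil+1$ environments for $K$ classes, and their ISR-Cov algorithm uses two in the binary model of \cite{risks}. Both look for features whose class-conditional moments are the same in all environments. In our models the distribution of $H$ changes freely, so such features need not exist. Our results concern IRM itself, need no Gaussian assumption for the upper bounds, and come with matching lower bounds.

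Other guarantees use structure that is absent here. Wald et al.\ \cite{wald} calibrate both the mean and the variance in a Gaussian regression model with constant noise variance, using more than $\max(c+2,q)$ environments. Fan et al.\ \cite{eills} estimate invariant predictors when the causal variables are a subset of the observed coordinates.

Counting dimensions as in Lemma~\ref{lem:count} is classical. The passage to finitely many points in Lemma~\ref{lem:finite} follows an idea of Sontag \cite{sontag}; see also the finite witness theorem of Amir et al.\ \cite{amir}.

\section{Looking Forward}\label{sec:forward}

One case of the fixed-rank problem remains without an exact answer: regression with $k\ge2$ and $r<c$. Example~\ref{ex:partial} shows that the formula has to change. For $\Gamma$ of full rank, the proof of Theorem~\ref{theo:irm} gives the upper bound $\max(3,\lceil d/k\rceil+1)$.

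Our genericity ranges over all second moments, as in \cite{thesis}. Structured families of interventions may have other thresholds. We also give no bound on the constant $L$ of Proposition~\ref{prop:stable}.

Finally, our results concern identification, and searching for invariant predictors can be computationally hard \cite{gu}. With many outputs it becomes easy. Suppose that the $c+2q$ rows of $\Gamma,\beta^0,\beta^1$ are linearly independent. By \eqref{eq:grad}, $a_0^\top C^0+a_1^\top C^1=0$ holds exactly when $a_e=(h_e,0)$ and $A^0h_0+A^1h_1=0$, where $A^e=\EE[H^e{H^e}^\top]$. The vectors $a_0$ in this kernel form $\Vs$, so one linear system recovers the representation. We do not know an efficient algorithm at the threshold $k=q+1$.

\begin{thebibliography}{99}
\bibitem{ahuja1} K. Ahuja, J. Wang, A. Dhurandhar, K. Shanmugam and K. R. Varshney. Empirical or invariant risk minimization? A sample complexity perspective. \emph{ICLR}, 2021.
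\bibitem{ahuja2} K. Ahuja, E. Caballero, D. Zhang, J.-C. Gagnon-Audet, Y. Bengio, I. Mitliagkas and I. Rish. Invariance principle meets information bottleneck for out-of-distribution generalization. \emph{NeurIPS}, 2021.
\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem{thesis} M. Arjovsky. \emph{Out of Distribution Generalization in Machine Learning}. PhD thesis, New York University. arXiv:2103.02667, 2021.
\bibitem{irm} M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{chen} Y. Chen, E. Rosenfeld, M. Sellke, T. Ma and A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
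\bibitem{eills} J. Fan, C. Fang, Y. Gu and T. Zhang. Environment invariant linear least squares. \emph{Annals of Statistics} 52(5):2268--2292, 2024.
\bibitem{gu} Y. Gu, C. Fang, Y. Xu, Z. Guo and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
\bibitem{kamath} P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro. Does invariant risk minimization capture invariance? \emph{AISTATS}, 2021.
\bibitem{risks} E. Rosenfeld, P. Ravikumar and A. Risteski. The risks of invariant risk minimization. \emph{ICLR}, 2021.
\bibitem{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12:553--583, 2002.
\bibitem{wald} Y. Wald, A. Feder, D. Greenfeld and U. Shalit. On calibration and out-of-domain generalization. \emph{NeurIPS}, 2021.
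\bibitem{isr} H. Wang, G. Balasubramaniam, H. Si, B. Li and H. Zhao. Invariant-feature subspace recovery: a new class of provable domain generalization algorithms. arXiv:2311.00966, 2023.
\end{thebibliography}

\appendix

\section{Additional Lemmas}\label{app:lemmas}

All upper bounds rest on the following principle.

\begin{lemma}\label{lem:count}
Let $\mathcal M$ be a second countable smooth manifold of dimension at most $D$, let $\Theta$ be an open subset of a Euclidean space, and let $F$ be a smooth vector-valued map on $\mathcal M\times\Theta$. For almost every $\theta$, there is no $\tau\in\mathcal M$ with $F(\tau,\theta)=0$ and $\rank\partial_\theta F(\tau,\theta)>D$.
\end{lemma}

For regression, we record the position of a pair $(V,W)$ of rank $r$ relative to $(\Vs,\Ws)$. Put $\Delta=W-\Ws$, $K=\ker\Delta$, $V_0=V\cap\Vs$, and
\[
t=\dim V_0,\quad s=r-t,\quad j=\rank\Delta,\quad \ell=k-j,\quad \rho=\dim(V_0+\im\Ws)-t.
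\]
The projection of $V$ on the last $q$ coordinates has dimension $s$. Thus $d-r=(c-t)+(q-s)$ is a sum of two nonnegative terms.

\begin{lemma}\label{lem:strata}
In regression, for almost every $\theta$, every invariant pair with $r\ge1$ and $W\ne\Ws$ satisfies $\rho\le j\le s+\rho$ and
\begin{align}
n(sk+tj)&\le t(c-t)+s(d-r),\label{eq:a}\\
m\,s\ell&\le s(q-s)+j\ell.\label{eq:b}
\end{align}
If $\rank\Gamma=k$, it also satisfies $\ell\le t$ and
\begin{equation}\label{eq:c}
n(sk+tj)\le\ell j+(t-\ell)(c-t)+s(d-r).
\end{equation}
\end{lemma}

For classification we use two kinds of admissible distributions. Under $Q_x$, the input equals $x$ and the label has mean $\mu(\Ws^\top x)$. The gradient and Hessian of its risk at $W$ are
\[
g_W(x)=x\big(\mu(W^\top x)-\mu(\Ws^\top x)\big)^\top,\qquad h_W(x)=xx^\top\otimes\nabla^2\psi(W^\top x).
\]
Under $Q_{v,i}$, with $v\in\Vs^\perp$ and $1\le i\le k$, the label is uniform, and $X=v$ if $Y=\delta_i$ and $X=0$ otherwise. Its gradient is
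\begin{equation}\label{eq:Qvi}
G_{Q_{v,i}}(W)=\tfrac1{k+1}\,v\big(\mu(W^\top v)-\delta_i\big)^\top.
\end{equation}
The vectors $\mu(0)-\delta_i$ form a basis of $\RR^k$, being the columns of the invertible matrix $\frac1{k+1}\mathbf 1\mathbf 1^\top-I$.

\begin{lemma}\label{lem:softmax}
In classification, let $\im W\ne\im\Ws$. For every $E\in\RR^{d\times k}$ there is a finitely supported signed measure $\nu$ on $\RR^d$ with $\int g_W\,d\nu=E$ and $\int h_W\,d\nu=0$.
\end{lemma}

\begin{lemma}\label{lem:finite}
In classification, there is a finite set $\mathcal X_0\subset\RR^d$ such that $\{g_W(x):x\in\mathcal X_0\}$ spans $\RR^{d\times k}$ for every $W$ with $\im W\ne\im\Ws$.
\end{lemma}

For the lower bounds we need invariant pairs that survive perturbation. Let $(V,W)$ be invariant, and let the columns of $U$ and $U_\perp$ be orthonormal bases of $V$ and $V^\perp$. Nearby pairs have the form $(\im U_T,\,U_T\omega)$, where $U_T=U+U_\perp T$, $T\in\RR^{(d-r)\times r}$ and $\omega\in\RR^{r\times k}$. Such a pair is invariant when
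\[
F^e(T,\omega):=U_T^\top G^e(U_T\omega)=0\qquad\text{for all }e.
\]
At the base point $(0,\omega_0)$, where $\omega_0=U^\top W$, the differential in the direction $(T,\dot\omega)$ is
\begin{equation}\label{eq:dF}
dF^e=T^\top U_\perp^\top G^e(W)+U^\top\nabla^2R^e(W)\big[U\dot\omega+U_\perp T\omega_0\big].
\end{equation}
We call the pair \emph{regular} if $dF=(dF^e)_e$ is onto $(\RR^{r\times k})^m$. In both models, a small change of the environments changes $F$ by a small amount in the $C^1$ norm near the base point. By the implicit function theorem, \emph{all environments close to ones with a regular pair have a regular invariant pair close to it.}

\begin{lemma}\label{lem:jac}
In regression, for almost every $\theta$, the differential $dF$ at $(\Vs,\Ws)$ is onto if $nk\le q$, and one-to-one if $nk\ge q$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
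\begin{proof}
At a point $(\tau,\theta)$ of the kind described, some $D+1$ components of $F$ have independent differentials. Near that point, their common zeros form a manifold of dimension less than $\dim\Theta$, whose projection on $\Theta$ is null. Countably many such neighborhoods cover all the points in question.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strata}}
\begin{proof}
We use two standard facts \cite{bcr}. A semialgebraic set is a finite union of smooth manifolds of at most its dimension. Its dimension is at most that of its image under a semialgebraic map plus the largest dimension of a fiber.

\emph{Step 1: constraints that hold for every $\theta$.} Let $(V,W)$ be invariant, and suppose that $x=\Delta\lambda$ lies in $V_0$. Then $x^\top B^e=0$, so \eqref{eq:inv} and \eqref{eq:grad} give $0=x^\top G^e(W)\lambda=x^\top\Sigma^ex$. Hence
\begin{equation}\label{eq:disjoint}
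V_0\cap\im\Delta=\{0\}.
\end{equation}
Both subspaces lie in $V+\im\Ws$. This space has dimension $r+\rho$, because $V\cap\im\Ws=V_0\cap\im\Ws$. So $t+j\le r+\rho$, that is, $j\le s+\rho$.

Next, $\Ws K=WK\subseteq V\cap\Vs=V_0$. Thus $K$ lies in $K_0=\{\lambda:\Ws\lambda\in V_0\}$, which has dimension $k-\rho$. This gives $\rho\le j$.

Fix values of $(r,t,j,\rho)$ satisfying these inequalities; there are finitely many choices. Let $\mathcal S$ be the semialgebraic set of all pairs with these values that satisfy \eqref{eq:disjoint}. It does not depend on $\theta$.

\emph{Step 2: the number of independent equations.} For $(V,W)\in\mathcal S$, consider the linear map $(\Sigma,\beta)\mapsto\Pi_V(\Sigma\Delta-B)$, with $\Sigma$ symmetric. We have $\Pi_V(\Vs^\perp)=V\cap V_0^\perp$. So varying $\beta$ produces all matrices with columns in $V\cap V_0^\perp$, a space of dimension $sk$.

The remaining component is $\Pi_{V_0}\Sigma\Delta$. By \eqref{eq:disjoint}, every bilinear form on $V_0\times\im\Delta$ extends to a symmetric form on $\RR^d$. This component therefore ranges over a space of dimension $tj$. The rank of the map is
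\[
b:=sk+tj=s\ell+rj,
\]
and the full system \eqref{eq:inv} has rank $mb$ in $\theta$. By Lemma~\ref{lem:count}, outside a null set of $\theta$, the set $\mathcal S$ can contain an invariant pair only if $mb\le\dim\mathcal S$.

\emph{Step 3: the number of unknowns.} Choose in turn $V_0\subseteq\Vs$, then $V\supseteq V_0$, then $K\subseteq K_0$, and finally a linear map $W:\RR^k\to V$ that agrees with $\Ws$ on $K$. This gives
\[
\dim\mathcal S\le t(c-t)+s(d-r)+\ell(j-\rho)+rj.
\]
Subtracting $b$ from both sides of $mb\le\dim\mathcal S$ yields
\[
nb\le t(c-t)+s(d-r)-\ell(s+\rho-j).
\]
Since $j\le s+\rho$, this proves \eqref{eq:a}.

If $\rank\Gamma=k$, then $\Ws K$ has dimension $\ell$, so $\ell\le t$. Choose $K$ first, then $V_0\supseteq\Ws K$, and then $V$ and $W$ as before. This gives
\[
\dim\mathcal S\le\ell j+(t-\ell)(c-t)+s(d-r)+rj.
\]
Subtracting $b\ge rj$ proves \eqref{eq:c}.

\emph{Step 4: a subsystem.} Let $V_Z\subseteq\RR^q$ be the projection of $V$ on the last $q$ coordinates. For $\lambda\in K$ we have $G^e(W)\lambda=-B^e\lambda$. Invariance thus implies $\Pi_{V_Z}\beta^e\Pi_K=0$ for all $e$. This system has rank $ms\ell$ in $\theta$. It involves only $(V_Z,K)$, which ranges over a product of Grassmannians of dimension $s(q-s)+j\ell$. Lemma~\ref{lem:count} gives \eqref{eq:b}.
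\end{proof}

\subsection{Proof of Lemma~\ref{lem:softmax}}
\begin{proof}
Let $\mathcal L$ be the span of the vectors $(g_W(x),h_W(x))$, $x\in\RR^d$. Suppose that the claim fails. Then some $\Lambda\ne0$ is orthogonal to all $E$ with $(E,0)\in\mathcal L$. The functional $(E,h)\mapsto\langle\Lambda,E\rangle$ on $\mathcal L$ then factors through $h$. So there is a linear functional $\Xi$ with
\begin{equation}\label{eq:relation}
\langle\Lambda,g_W(x)\rangle=\Xi(h_W(x))\qquad\text{for all }x.
\end{equation}
We show that this forces $\im W=\im\Ws$.

\emph{Step 1: an identity of exponential sums.} Let $w_i$ and $w_i^*$, $1\le i\le k$, be the columns of $W$ and $\Ws$, and set $w_0=w_0^*=0$. Put $f(x)=\sum_{i=0}^k\exp(w_i^\top x)$, and define $f_*$ likewise. Recall that the functions $x^a\exp(y^\top x)$, for multi-indices $a$ and $y\in\RR^d$, are linearly independent.

Multiply \eqref{eq:relation} by $f^2f_*$. The left side becomes a combination of these functions with $|a|=1$, and the right side a combination with $|a|=2$. Both sides therefore vanish. Separating the coefficients of $x_1,\dots,x_d$ on the left shows that every row $\lambda$ of $\Lambda$ satisfies $\lambda^\top\mu(W^\top x)=\lambda^\top\mu(\Ws^\top x)$ for all $x$.

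Take a nonzero row and put $\lambda_0=0$. Clearing denominators gives
\[
\sum_{i,l=0}^k(\lambda_i-\lambda_l)\exp\big((w_i+w_l^*)^\top x\big)=0.
\]
So for each $y$, the numbers $\lambda_i-\lambda_l$ with $w_i+w_l^*=y$ sum to zero.

\emph{Step 2: freeing the logits.} Let $\varphi$ be any $\QQ$-linear map from the rational span of all the $w_i$ and $w_l^*$ to $\RR$. By the last observation,
\[
\sum_{i,l=0}^k(\lambda_i-\lambda_l)\exp\big(\varphi(w_i)+\varphi(w_l^*)\big)=0.
\]
Writing $\varphi(W)=(\varphi(w_i))_{i=1}^k$, this says that
\begin{equation}\label{eq:phi}
\lambda^\top\mu(\varphi(W))=\lambda^\top\mu(\varphi(\Ws)).
\end{equation}
The columns of $\Ws$ are independent over $\QQ$, so $\varphi(\Ws)$ can be any $u\in\RR^k$.

\emph{Step 3: comparing spans.} Suppose that some $w_l^*$ is outside the rational span of the $w_i$. Then there is $\varphi_0$ with $\varphi_0(W)=0$ and $v:=\varphi_0(\Ws)\ne0$. Applying \eqref{eq:phi} to $\varphi+\tau\varphi_0$ shows that $\lambda^\top\mu(u+\tau v)$ is constant in $\tau$, for every $u$.

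Put $v_0=0$, and let $p_0,\dots,p_k$ be the class probabilities at the logits $u$. Differentiating at $\tau=0$ gives
\[
0=\lambda^\top\nabla^2\psi(u)\,v=\sum_{0\le i<l\le k}p_ip_l(\lambda_i-\lambda_l)(v_i-v_l).
\]
This homogeneous polynomial in $p$ vanishes on the open simplex, so all its coefficients vanish. Thus $v_i=v_l$ whenever $\lambda_i\ne\lambda_l$. Since $\lambda_0,\dots,\lambda_k$ are not all equal, the graph joining such indices is connected. Hence every $v_i$ equals $v_0=0$, a contradiction.

The rational span of the $w_l^*$, which has dimension $k$, is therefore contained in that of $w_1,\dots,w_k$. The two are then equal, and so are the real spans. This contradicts $\im W\ne\im\Ws$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finite}}
\begin{proof}
For a block $\xi=(x_1,\dots,x_{dk})$ of points, let $J(W,\xi)$ be the determinant of the vectorized matrices $g_W(x_1),\dots,g_W(x_{dk})$. It is analytic. If $\im W\ne\im\Ws$, then $J(W,\cdot)$ is not identically zero, by Lemma~\ref{lem:softmax}.

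Take $dk+1$ blocks $\xi_0,\dots,\xi_{dk}$. Suppose that some such $W$ has $J(W,\xi_i)=0$ for all $i$. Each zero has finite order. So there are multi-indices $a_i$ such that $\partial_\xi^{a_i}J$ vanishes at $(W,\xi_i)$ while its gradient in $\xi$ does not. The map
\[
(W,\xi_0,\dots,\xi_{dk})\mapsto\big(\partial_\xi^{a_i}J(W,\xi_i)\big)_{i=0}^{dk}
\]
then has a zero at which its derivative in the blocks has rank $dk+1$.

Apply Lemma~\ref{lem:count} with $\mathcal M=\RR^{d\times k}$ to each of the countably many choices of $(a_i)$. It shows that this happens only for a null set of blocks. The points of any other choice of blocks form a suitable $\mathcal X_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jac}}
\begin{proof}
The minors of $dF$ are polynomials in $\theta$, so one example suffices. Take $\Sigma^e=I$, $\beta^0=0$, and $[\beta^1,\dots,\beta^n]$ of rank $\min(nk,q)$. With the coordinate bases for $U$ and $U_\perp$, equation \eqref{eq:dF} reads $dF^e=\dot\omega-T^\top\beta^e$. This map is onto if $nk\le q$, and one-to-one if $nk\ge q$.
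\end{proof}

\subsection{Proof of Theorem~\ref{theo:rank}}\label{pf:rank}
\begin{proof}
The condition $m\ge\lfloor(d-r)/k\rfloor+2$ is equivalent to $nk>d-r$. We assume it in the first three steps, so $n\ge1$ there. In the last two steps we assume $nk\le d-r$.

\medskip\noindent\emph{Step 1: in regression, $W=\Ws$.} Take $\theta$ as in Lemma~\ref{lem:strata}, and suppose that an invariant pair of rank $r$ has $j\ge1$.

If $j=k$, then \eqref{eq:a} and $c-t\le d-r$ give $nrk\le r(d-r)$, a contradiction. This settles the case $k=1$.

Now let $r\ge c$, so that $s\ge c-t$. If $s=0$, then $V=\Vs$ and $\rho=0$, which contradicts $1\le j\le s+\rho$. So $s\ge1$, and $nsk>s(d-r)$. By \eqref{eq:a}, $ntj<t(c-t)$. Hence
\[
nj<c-t\le s.
\]
In particular $j\le s$, so \eqref{eq:b} gives $(n+1)s\ell\le s(q-s)+s\ell$. That is,
\[
n\ell\le q-s.
\]
Adding the two displayed inequalities gives $nk<(c-t)+(q-s)=d-r$, a contradiction.

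\medskip\noindent\emph{Step 2: in classification, $W=\Ws$.} For the list in Definition~\ref{def:generic}, take the $Q_x$ with $x\in\mathcal X_0$, together with the $Q_{v,i}$ with $v$ in a basis of $\Vs^\perp$ and $1\le i\le k$. This list does not depend on $r$ or $m$. Normalizing the environments does not affect \eqref{eq:inv}, so we leave them unnormalized. Then $G^e(W)$ is affine in $\alpha^e$.

If $\im W\ne\im\Ws$, Lemma~\ref{lem:finite} shows that the system \eqref{eq:inv} has rank $mrk$ in $\alpha$. Pairs of rank $r$ form a manifold of dimension $r(d-r)+rk<mrk$. By Lemma~\ref{lem:count}, for almost every $\alpha$, every invariant pair of rank $r$ has $\im W=\im\Ws$.

For such a pair, $\im\Ws\subseteq V\cap\Vs$. So $W$ minimizes $R^0$ over matrices with columns in $\im\Ws$, and by \eqref{eq:opt} so does $\Ws$. Strict convexity gives $W=\Ws$.

\medskip\noindent\emph{Step 3: in both models, $V\subseteq\Vs$.} The tuple $(G^e(\Ws))_e$ is an affine function of $\theta$ or $\alpha$. By \eqref{eq:grad} or \eqref{eq:Qvi}, its linear part is onto the tuples of matrices with columns in $\Vs^\perp$. Generically, then, the $mk$ columns span a subspace of $\Vs^\perp$ of dimension $\min(mk,q)$.

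If $(V,\Ws)$ is invariant, this subspace is orthogonal to $V$. Hence $\min(mk,q)\le d-r<mk$. So the subspace is all of $\Vs^\perp$, and $V\subseteq\Vs$.

\medskip\noindent\emph{Step 4: failure in regression.} We have $n(k-1)+1\le q$. This is clear if $k=1$ or $n=0$. Otherwise $r\ge c$, and $n(k-1)+1\le nk\le d-r\le q$.

We may therefore choose distinct coordinate vectors $z$ and $f^e_i$, for $1\le e\le n$ and $1\le i\le k$, such that $z$ and all $f^e_i$ with $i\ge2$ lie in $\Vs^\perp$. Since $nk+r\le d$, there is a coordinate subspace $V$ of dimension $r$ that contains $z$ and is orthogonal to all $f^e_i$.

Suppose first that $\Gamma=0$. Put $W=z\delta_1^\top$, $\Sigma^0=I$, $C^0=W$, and for $e\ge1$,
\[
\Sigma^e=I+\tfrac12\big(f^e_1z^\top+z{f^e_1}^\top\big),\qquad C^e=[\,z,\,-f^e_2,\dots,-f^e_k\,].
\]
Each $\Sigma^e$ is positive definite, and each $C^e$ has columns in $\Vs^\perp$, so these moments belong to the model. We have $G^0(W)=0$ and $G^e(W)=[\frac12f^e_1,f^e_2,\dots,f^e_k]$. Thus $(V,W)$ is invariant.

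To check regularity, let $\zeta=U^\top z$ and $y^e_i=T^\top U_\perp^\top f^e_i$. As $T$ varies, the $y^e_i$ take arbitrary values in $\RR^r$ independently of one another. By \eqref{eq:dF}, $dF^0=\dot\omega$. When $\dot\omega=0$,
\[
dF^e=\big[\tfrac12(I+\zeta\zeta^\top)y^e_1,\ y^e_2,\dots,y^e_k\big]\qquad(e\ge1).
\]
Since $I+\zeta\zeta^\top$ is invertible, the pair is regular.

Now let $\Gamma$ be arbitrary. For small $\tau>0$, the regular pair persists in the model with coefficients $\tau\Gamma$, on an open set of $\theta$. Its predictor stays near $z\delta_1^\top$, so it differs from $\tau\Ws$. Dividing the label by $\tau$ divides the coefficients, the $\beta^e$ and all invariant predictors by $\tau$. This gives, for $\Gamma$ itself, an open set of $\theta$ with a regular pair of rank $r$ whose predictor is not $\Ws$.

\medskip\noindent\emph{Step 5: failure in classification.} Take a unit vector $z\in\Vs^\perp$, and $w\in\RR^k$ with distinct nonzero entries. Put $W=zw^\top$, and let $V\ni z$ be any subspace of dimension $r$. Note that $\im W\ne\im\Ws$.

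We claim that the matrices $G_Q(W)$, for finitely supported admissible measures $Q$, fill $\RR^{d\times k}$. They form a convex cone. If this cone is proper, there is $\Lambda\ne0$ with $\langle\Lambda,G_Q(W)\rangle\ge0$ for all such $Q$.

Apply this to $Q_{\tau v,i}$, and let $\tau\to0$ from both sides. By \eqref{eq:Qvi}, $v^\top\Lambda(\mu(0)-\delta_i)=0$ for all $i$. So $v^\top\Lambda=0$ for all $v\in\Vs^\perp$. Next apply it to $Q_x$ with $x=\tau a+\sigma z$ and $a\in\Vs$. This gives
\[
\tau\,a^\top\Lambda\big(\mu(\sigma w)-\mu(\tau\Ws^\top a)\big)\ge0.
\]
Letting $\tau\to0$ from both sides, we find that $\lambda=\Lambda^\top a$ makes $\lambda^\top\mu(\sigma w)$ equal to a constant $\kappa$ for all $\sigma$. Equivalently,
\[
-\kappa+\sum_{i=1}^k(\lambda_i-\kappa)\exp(\sigma w_i)=0\qquad\text{for all }\sigma.
\]
The exponents $0,w_1,\dots,w_k$ are distinct, so $\kappa=0$ and $\lambda=0$. Hence $\Lambda=0$, a contradiction that proves the claim.

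Since $nk\le d-r$, there are $E^1,\dots,E^n\in\RR^{d\times k}$ whose $nk$ columns are independent and lie in $V^\perp$. Let $\nu^e$ be given by Lemma~\ref{lem:softmax} for $E^e$, and set $E^0=0$ and $\nu^0=0$. Choose a finitely supported measure $\bar\nu\ge\sum_e|\nu^e|$ whose support spans $\RR^d$. By the claim, there is an admissible $Q$ with $G_Q(W)=-\int g_W\,d\bar\nu$. For $0<\eta<1$, define
\[
\PP^e=Q+\int Q_x\,d(\bar\nu+\eta\nu^e)(x).
\]
These are positive admissible measures with positive definite second moments. They satisfy $G^e(W)=\eta E^e$, and they share one positive definite Hessian at $W$. So $(V,W)$ is invariant.

By \eqref{eq:dF}, $dF^e-dF^0=\eta\,T^\top U_\perp^\top E^e$. We can choose $T$ to prescribe all these differences, and then $\dot\omega$ to prescribe $dF^0$. The pair is thus regular. Normalizing the measures only multiplies each $F^e$ by a positive constant, so we obtain the required open set.

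For later use, note that $G^0(W)=0$ gives $R^0(W)<R^0(\Ws)$. For small $\eta$, this strict inequality holds in every environment. It continues to hold for the perturbed pair on a smaller open set.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:irm}}\label{pf:irm}
\begin{proof}
The condition $m\ge\lceil d/k\rceil+1$ is equivalent to $nk\ge d$. The predictor $\Ws$ is always feasible. By \eqref{eq:opt}, it is the unique solution as soon as every feasible $W$ has $\im W\subseteq\Vs$. This is automatic for the pair of rank zero.

\medskip\noindent\emph{Classification.} If $nk\ge d$, Theorem~\ref{theo:rank} applies to all ranks $r\ge1$, with the same list of perturbations. If $nk\le d-1$, Step 5 of its proof with $r=1$ gives an open set on which a feasible predictor has smaller risk than $\Ws$.

\medskip\noindent\emph{Regression, sufficiency.} Let $nk\ge d$, take $\theta$ as in Lemma~\ref{lem:strata}, and let $(V,W)$ be invariant with $r\ge1$ and $W\ne\Ws$.

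If $k\ge c$, then $\im\Ws=\Vs$, so $c-t=\rho\le j$. By \eqref{eq:a},
\[
s(nk-d+r)+(n-1)tj\le0.
\]
Hence $s=0$, and $\im W\subseteq V\subseteq\Vs$, as required. The inequality also forces $n=1$, so there is no such pair when $m\ge3$.

If $k<c$, then $\rank\Gamma=k$. Replace $V$ by a subspace of dimension $\max(1,\rank W)$ that contains $\im W$. The pair remains invariant, and now $\ell\le t\le r\le k$. Thus $k-t\le j$ and $t-\ell\le t-t\ell/k=tj/k$. It follows that
\[
\ell j+(t-\ell)(c-t)=\ell j+(t-\ell)(k-t)+(t-\ell)(c-k)\le tj+\frac{tj}{k}(c-k)=\frac ck\,tj.
\]
By \eqref{eq:c}, $nsk+ntj\le s(d-r)+(c/k)\,tj$. This is impossible, because $nk>d-r$, $n>c/k$, $j\ge1$ and $s+t\ge1$.

In both cases, $m\ge\max(3,\lceil d/k\rceil+1)$ forces $W=\Ws$. Together with Step 3 of Appendix~\ref{pf:rank}, this gives the bound quoted in Section~\ref{sec:forward}.

\medskip\noindent\emph{Regression, necessity.} Let $nk\le d-1$, and let $z$ be the first spurious coordinate vector. Take $\Sigma^e=\operatorname{diag}(A^e,I_q)$, and let all $\beta^e$ have the same first row $w^\top$. Then $C^e$ has blocks $A^e\Gamma$ and $\beta^e$. For the pair with $V=\RR(z+a)$, $a\perp z$, and $W=(z+a)\omega$, we have
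\[
F^e=(1+a^\top\Sigma^ea)\,\omega-w^\top-a^\top C^e.
\]
So $(\RR z,zw^\top)$ is invariant. It is regular if the matrix
\[
\mathcal D=[\,C^1-C^0,\dots,C^n-C^0\,],
\]
whose row indexed by $z$ is zero, has rank $nk$. For $n=0$ there is nothing to arrange.

For $n\ge1$, we first make the top $c$ rows of $\mathcal D$ have rank $\min(c,nk)$. Take $A^0=I$ and $A^1=2I$. If $k\ge c$, this already suffices. If $k<c$, change the coordinates of $H$ beforehand so that $\Gamma=\binom{I_k}{0}$. For $e\ge2$, take
\[
A^e=\begin{pmatrix}I_k&{N^e}^\top\\N^e&I_{c-k}\end{pmatrix},
\]
where $[N^2,\dots,N^n]$ is small and of full rank. The top rows then have rank $k+\min(c-k,(n-1)k)=\min(c,nk)$.

The last $q-1$ rows of $\mathcal D$ can be chosen freely through the $\beta^e$. Since $nk\le c+q-1$, we can reach rank $nk$.

Finally,
\[
R^e(zw^\top)-R^e(\Ws)=\tfrac12\big(\tr(\Gamma^\top A^e\Gamma)-\|w\|^2\big),
\]
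which is negative for large $w$. By regularity, a feasible predictor with smaller risk than $\Ws$ exists on an open set of $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:optimal}}\label{pf:optimal}
\begin{proof}
(1) If $nk>q$, Theorem~\ref{theo:rank} applies to every $r\ge c$. The only causal pair of rank at least $c$ is $(\Vs,\Ws)$. If $nk\le q$, the same theorem gives a second invariant pair of rank $c$ on an open set.

(2) Here $nk\le q$. By Step 4 of Appendix~\ref{pf:rank} and Lemma~\ref{lem:jac}, some $\theta$ has two regular pairs of rank $c$ with different predictors. Complete $\theta$ to positive definite matrices $M=(M^e)_e$. We obtain two points of $\mathcal I$ above $M$. Regularity implies that the projection $\pi:(V,W,M')\mapsto M'$ from $\mathcal I$ is a submersion at both.

Choose neighborhoods $O_1,O_2$ of these points on which $W$ takes values in disjoint sets. Shrink them so that, in suitable charts, $\pi$ is a coordinate projection onto a common neighborhood $O$ of $M$.

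Suppose that a function of the moments equals $W$ outside a null subset of $\mathcal I$. By Fubini's theorem, for almost every $M'\in O$, both $O_1\cap\pi^{-1}(M')$ and $O_2\cap\pi^{-1}(M')$ contain a point outside that subset. The function then takes two different values at $M'$, a contradiction.

(3) By Lemma~\ref{lem:jac}, for almost every $\theta$, the invariant pairs of rank $c$ near $(\Vs,\Ws)$ form a manifold of dimension $cq+ck-mck=c(q-nk)>0$.

In the chart $(T,\omega)$, those with $W=\Ws$ satisfy $\omega=\Gamma$ and $T^\top\beta^e=0$ for all $e$. Generically, these conditions define an affine space of the smaller dimension $c\max(q-mk,0)$. So there is an invariant pair $(V,W)$ of rank $c$ with $W\ne\Ws$.

For centered Gaussian data, $Y^e-W^\top X^e$ is then independent of $\Pi_VX^e$. Taking the coordinates of $\Pi_VX^e$ as the causal variables gives the second instance.
\end{proof}

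\subsection{Proof of Proposition~\ref{prop:stable}}\label{pf:stable}
\begin{proof}
For almost every $\theta$, the pair $(\Vs,\Ws)$ is the only zero of $\pen$ among pairs of rank $c$, by Theorem~\ref{theo:rank}. Moreover, $dF$ is one-to-one there, by Lemma~\ref{lem:jac}. Near that pair $\pen$ is comparable to $\|F\|$, so the first inequality holds in a neighborhood.

Since $\im W\subseteq V$, taking the inner product with $W$ gives
\[
\|\Pi_V(\Sigma^0W-C^0)\|\ge\lambda_{\min}(\Sigma^0)\|W\|-\|C^0\|.
\]
So the inequality also holds for large $\|W\|$. The remaining pairs lie in a compact set on which $\pen$ is positive. This proves the first claim.

The perturbation changes the penalty of a pair by at most $m\eta(1+\|W\|)$. Comparing a perturbed minimizer with $(\Vs,\Ws)$ gives
\[
\|W-\Ws\|\le L\pen(V,W)\le Lm\eta\,\big(2+2\|\Ws\|+\|W-\Ws\|\big).
\]
The second claim follows from $Lm\eta\le1/2$.
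\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{pf:scalar}
\begin{proof}
The predictor $\Ws$ satisfies \eqref{eq:scalar}. At $\Ws$, the gradients of the $m$ constraints are $\Sigma^e\Ws-B^e$, and the gradient of the objective is $-\sum_eB^e$.

In coordinates where $\Ws=\binom{I_k}{0}$, the matrix $\Sigma^e\Ws$ consists of the first $k$ columns of $\Sigma^e$. It therefore ranges over an open subset of a linear space of dimension $dk-k(k-1)/2>m$.

Fix the $B^e$ with nonzero sum. We can then choose the $\Sigma^e$ one at a time so that the $m+1$ gradients are linearly independent. Their Gram determinant is thus a nonzero polynomial in $\theta$, and they are independent for almost every $\theta$. For such $\theta$, the Lagrange multiplier rule shows that $\Ws$ is not a constrained local minimizer.
\end{proof}

\end{document}
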